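# Capacitated Network Design - Short Proofs for Cut and Partition Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bienstock and Günlük on flow-cut-set facets of the bidirected capacity expansion polyhedron with two batch sizes. The hypotheses are theirs: both sides of the cut are connected, and the demand across it is nondegenerate. The proof consists of one lemma on closed walks and three points in $\mathbb R^3$ for each inequality.

The same lemma proves their cut-set and three-partition theorems, apart from two boundary cases in which we show that the stated claims are false, and after the correction of one misprint.

## 1 Introduction and Formulation.

In this paper we revisit the facets found by Bienstock and Günlük [4] for a network design problem in which capacity is bought in batches of size $1$ and of integer size $\lambda\ge2$.

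The data are a connected graph $G=(V,E)$, existing capacities $C_e\ge0$, and demands $t_{uv}\ge0$. Each edge has two opposite arcs, and each node $k$ with positive supply is the source of one commodity. A *solution* consists of batch variables $x,y\in\mathbb Z_+^E$ and flows $f\ge0$ with

$$\sum_u f^k_{uv}-\sum_u f^k_{vu}=t_{kv}\qquad\text{for each commodity }k\text{ and node }v\ne k,\tag{1}$$

$$\sum_k f^k_a\le C_e+x_e+\lambda y_e\qquad\text{for both arcs }a\text{ of each edge }e.\tag{2}$$

We write $\mathcal P$ for the convex hull of the solutions.

There are ten facet theorems in [4], none of them labelled as the main one. We take the main result to be the flow-cut-set family (Theorems 3.3, 3.5 and 3.6 there). It is proved in full as Theorem 4.1 below, using only the notation of this section and Section 2. Sections 3 and 5 treat the other seven theorems. Among these, Theorems 2.4 and 4.10(ii) of [4] each fail in one case (Examples 3.2 and 5.7), and we prove them in every other case. Our numbering and corrections refer to the June 1995 manuscript of [4].

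Cut-set and three-partition inequalities for related models go back to Magnanti, Mirchandani and Vachani [7], [8], [9]. The proofs in [4] use a spanning tree argument for cut-sets and a separate technical lemma for each of the other two families. Both lemmas, and five of the ten facet proofs, are deferred to the thesis [5], which we have not seen.

Later, Atamtürk [2] analyzed the polyhedron of a single directed cut. Raack, Koster, Orlowski and Wessäly [11] treated more general flow-cut-set inequalities in three capacity models, by analyzing cut polyhedra and proving that their facets lift to the network. Agarwal [1] and Hamid and Agarwal [6] gave lifting theorems for inequalities without flow variables in the undirected model. See [3] for a survey.

Our simplification comes from the observation that, in all three families, the parts of the network can be arranged in a directed ring on which the inequality does not count any flow. A single potential argument (Lemma 2.2) then replaces the tree argument and both technical lemmas. No cut polyhedron or lifting theorem is needed.

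Several ingredients are taken from [4]: perturbing a solution by a circulation, reducing to a few totals, rounding twice, the routing in Lemma 5.2, and many of the tight points. Everything we use is proved here.

We now fix notation. For a vector $v$ and an index set $A$, let $v(A)=\sum_{i\in A}v_i$, and let $\alpha^+=\max\{\alpha,0\}$. A nonempty set $S\subsetneq V$ is *strong* if both $S$ and $V\setminus S$ induce connected graphs. Its cut is $\delta(S)$. If $D$ is the larger of the total demands leaving and entering $S$, we put $T(S)=(D-C(\delta(S)))^+$. An edge is *unsaturated* if (2) is strict on both of its arcs.

For $\alpha,\beta>0$ let $r(\alpha,\beta)=\alpha-\beta(\lceil\alpha/\beta\rceil-1)\in(0,\beta]$. We use mixed-integer rounding [10] in the form

$$(\alpha-\beta z)^+\ \ge\ r(\alpha,\beta)\,(\lceil\alpha/\beta\rceil-z)^+\qquad(z\in\mathbb Z).\tag{3}$$

Indeed, if $\kappa=\lceil\alpha/\beta\rceil-z\ge1$, the left side equals $r(\alpha,\beta)+\beta(\kappa-1)$.

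When $V$ is partitioned into connected parts, edges and arcs within a part are called *inner*. To build a solution it suffices to say how traffic crosses between parts, since we can give the inner edges large capacity and complete the routes inside the parts.

## 2 A Test for Facets.

All our inequalities have the form

$$c_1\sigma_1+\dots+c_d\sigma_d\ \ge\ c_0\qquad(d\ge2,\ \ c_1,\dots,c_d>0).\tag{4}$$

The *totals* $\sigma_j$ are sums over disjoint groups of variables, and at least one group consists of batch variables. A variable is *counted* if it lies in a group. A solution is *tight* if it satisfies (4) with equality.

**Definition 2.1** *A **ring** consists of a partition of $V$ into connected parts $S_1,\dots,S_m$, $m\ge2$, sets $B_i$ of **forward** arcs from $S_i$ to $S_{i+1}$ (where $S_{m+1}=S_1$), and arcs $b_i\in B_i$, such that every edge is inner or has a forward arc. A **selection** is obtained from $\{b_1,\dots,b_m\}$ by replacing at most one $b_i$ by another arc of $B_i$.*

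**Lemma 2.2** *A valid inequality (4) defines a facet of $\mathcal P$ if the following hold.*

*(a) There is a ring in which no variable of an inner edge and no flow on a forward arc is counted, and for each selection some tight solution leaves its edges unsaturated.*

*(b) For any two variables in one group, there are two tight solutions whose counted variables differ in exactly those two.*

*(c) There are $d$ tight solutions with affinely independent vectors of totals.*

**Proof.** Let $H$ be the affine space defined by (1), and let $\varphi$ be an affine function vanishing on the tight solutions. Adding an uncounted batch preserves tightness. Hence uncounted batch variables do not occur in $\varphi$, and in (a) we may take the inner edges to be unsaturated too.

Fix a commodity $k$, and regard the coefficient $\gamma_a$ of $f^k_a$ in $\varphi$ as the length of the arc $a$. A *lap* is a closed walk made of inner arcs and arcs of one selection. By (a), some tight solution stays feasible and tight when a little of commodity $k$ is added around a given lap. So every lap has length zero.

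Fix a root in $S_1$. For $v\in S_i$, choose a walk $W_v$ from the root to $v$ whose non-inner arcs are $b_1,\dots,b_{i-1}$, and let $p(v)$ be its length. Consider an inner or forward arc $(u,v)$ with $v\in S_i$. Return from $v$ to the root inside $S_1$ if $i=1$, and through $b_i,\dots,b_m$ otherwise. This return closes both $W_v$ and $W_u+(u,v)$ into laps, so

$$\gamma_{uv}=p(v)-p(u).$$

The sum of $(p(v)-p(u))f^k_{uv}$ over all arcs is constant on $H$. Without changing $\varphi$ on $H$, we may therefore assume that $\gamma=0$ on inner and forward arcs. Any other arc $a$ is the reverse of a forward arc. If $f^k_a$ is uncounted, (a) lets us add a little flow in both directions of its edge, and so $\gamma_a=0$.

After doing this for every $k$, only counted variables occur in $\varphi$. By (b), their coefficients are equal within each group, so $\varphi$ is a function of the totals. By (c), it is a multiple of $\sum_j c_j\sigma_j-c_0$. Thus the face has dimension at least $\dim H-1$. It is proper, since adding a counted batch destroys tightness. ∎

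Condition (b) will be automatic for groups of batch variables, because our constructions allow any distribution of batches within a group. Each total is positive in one of the solutions in (c), as otherwise their vectors would lie in two distinct hyperplanes. We can then put that whole total on either of the two given variables.

## 3 Cut-set Facets.

In this section and the next, given a number $T>0$, we write

$$\bar T=\lceil T\rceil,\quad n=\lceil T/\lambda\rceil=\lceil\bar T/\lambda\rceil,\quad r'=r(T,1),\quad \bar r=r(T,\lambda),\quad r^+=r(\bar T,\lambda).$$

**Theorem 3.1** *Let $S$ be strong with $T=T(S)>0$, and put $X=x(\delta(S))$, $Y=y(\delta(S))$.*

*(i) If $\bar T>T$ and $\bar T\ge\lambda$, then a facet of $\mathcal P$ is defined by*

$$X+\lambda Y\ge\bar T.\tag{5}$$

*(ii) If $r^+<\lambda$, then a facet of $\mathcal P$ is defined by*

$$X+r^+Y\ge r^+n,\tag{6}$$

*provided $|\delta(S)|=1$, or $C(\delta(S))>0$, or $T\in(1,\infty)\setminus\{2,\dots,\lambda-1\}$.*

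**Proof.** Batches on the cut extend to a solution exactly when $X+\lambda Y\ge T$: spread the traffic in each direction in proportion to the capacities. Validity follows from this and (3). The pairs $(X,Y)=(\bar T,0),(\bar T-\lambda,1)$ give (c) for (5), and $(0,n),(r^+,n-1)$ give it for (6).

For (a), let $e_0$ be a cut edge of largest existing capacity, with arcs $b_1$ leaving $S$ and $b_2$ entering $S$. Let $B_1$ consist of all arcs leaving $S$, and let $B_2=\{b_2\}$. A selection uses $e_0$ and at most one other edge. If $X+\lambda Y>T$, our routing saturates no edge of positive capacity. So it suffices to have a tight pair with $X+\lambda Y>T$, where in addition $X+Y\ge2$, or $C_{e_0}>0$, or $|\delta(S)|=1$.

For (5) take $(\bar T,0)$. For (6) take $(0,n)$. If that pair does not qualify, then $n=1$ and the hypothesis gives $1<T<\bar T=r^+$, so $(r^+,0)$ qualifies. ∎

Part (i) is Theorem 2.2 of [4]. Part (ii) is Theorem 2.4 of [4] without the following case, in which that statement is false.

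**Example 3.2** Let $|\delta(S)|>1$, $C(\delta(S))=0$ and $T\in\{2,\dots,\lambda-1\}$, and say that $T$ units must leave $S$. The tight pairs for (6) are $(0,1)$ and $(T,0)$. In both, the commodities with source in $S$ have net outward flow $x_e+Ty_e$ on each cut edge $e$. For a fixed $e$, this equation survives adding a batch to another cut edge, but not adding one to $e$. It therefore holds on the face and at a solution outside the face, but not on all of $\mathcal P$. Hence the face is not a facet.

## 4 Flow-cut-set Facets.

Let $S$ be strong, and split $\delta(S)$ into nonempty sets $E_1,E_2$. Let $A_i$ be the set of arcs of $E_i$ leaving $S$. Let $Q\subseteq S$ be a set of commodities, each $k\in Q$ having demand $t_k>0$ outside $S$. Put

$$t=\sum_{k\in Q}t_k,\qquad T=t-C(E_2),\qquad s=\sum_{k\in Q}f^k(A_1),\qquad X=x(E_2),\qquad Y=y(E_2).$$

**Theorem 4.1** *Suppose that $T>0$, and that $T>1$ or $C(E_2)>0$ or $|Q|=1$. Then each of the following defines a facet of $\mathcal P$ under the condition beside it:*

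$$s\ \ge\ r'(\bar T-X-\lambda Y)\qquad\text{if }r'<1\text{ and }T>\lambda,\tag{7}$$

$$s\ \ge\ \bar r\,(n-Y)-X\qquad\text{if }1\le\bar r<\lambda,\tag{8}$$

$$s\ \ge\ r'\big(r^+(n-Y)-X\big)\qquad\text{if }r'<1.\tag{9}$$

**Proof.** Since $t$ units of the commodities in $Q$ must leave $S$, every solution satisfies

$$s\ \ge\ (T-X-\lambda Y)^+.\tag{10}$$

By (3), the right side is at least $r'(\bar T-X-\lambda Y)^+$, which gives (7). Again by (3),

$$(T-X-\lambda Y)^+\ \ge\ (T-\lambda Y)^+-X\ \ge\ \bar r\,(n-Y)-X,$$

which gives (8). The first estimate, followed by the second with $\bar T$ in place of $T$, gives (9).

Conversely, take any batches on $E_2$ and any values $f^k_a\ge0$ ($k\in Q$, $a\in A_1$) satisfying (10) and $f^k(A_1)\le t_k$. They extend to a solution. Spread the remaining $t-s$ units of $Q$ over $A_2$ in proportion to the capacities, and send the crossing traffic of all other commodities over $E_1$, whose edges get large capacity.

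We apply Lemma 2.2 with the following triples $(s,X,Y)$.

| | $p^1$ | $p^2$ | $p^3$ |
|---|---|---|---|
| (7) | $(0,\bar T,0)$ | $(r',\bar T-1,0)$ | $(0,\bar T-\lambda,1)$ |
| (8) | $(0,0,n)$ | $(\bar r,0,n-1)$ | $(\bar r-1,1,n-1)$ |
| (9) | $(0,0,n)$ | $(r',r^+-1,n-1)$ | $(0,r^+,n-1)$ |

The triples in each row are tight and not collinear, and they satisfy (10) and $s\le T\le t$. Each is realized by taking $f^k_a=st_k/(t|A_1|)$. This proves (c).

For (a), the ring leaves $S$ through $E_2$ and returns through $E_1$. That is, $B_1=A_2$, $B_2$ consists of the reverses of the arcs in $A_1$, and $b_1,b_2$ are arbitrary. A selection uses one edge of $E_1$ and one of $E_2$. Put all the batches of $p^1$ on the latter. Since $p^1$ has $X+\lambda Y>T$, both edges are unsaturated.

It remains to check (b) for the flow group. In a realization with $s>0$, all counted flows are positive. A little flow can be shifted between any two of them if $s<t$, since then all the bounds $f^k(A_1)\le t_k$ are strict. The same is true if $|Q|=1$, since then $f^k(A_1)$ does not change. So $p^2$ works unless it has $s=T=t$ and $|Q|>1$. In that event the hypothesis gives $T>1$, so we are in row (8), and $p^3$ has $0<s<t$. ∎

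Theorem 4.1 contains all the flow-cut-set theorems of [4]:

- Theorem 3.3(i) with $T>\lambda$ is (7).
- Theorem 3.3(i) with $T<\lambda$ and Theorem 3.3(ii) are (9), with $n=1$ and $r^+=\bar T$.
- Theorem 3.5 is (8) if $\bar r\ge1$. Otherwise it is (9), with $r'=\bar r$ and $r^+=1$.
- Theorem 3.6 is (9).

## 5 Three-partition Facets.

Throughout this section $\{i,j,l\}=\{1,2,3\}$. The unit vectors of $\mathbb R^3$ are $\mathbf e_i$, and the *size* of $v$ is $|v|=v_1+v_2+v_3$. A vector $v\in\mathbb Z^3_+$ *covers* $b$ if $v_j+v_l\ge b_i$ for every $i$.

**Definition 5.1** ([4]) *A partition of $V$ into strong sets $S_1,S_2,S_3$ is **critical** if the numbers $\bar T_i=\lceil T(S_i)\rceil$ satisfy $T(S_i)<\bar T_i<\bar T_j+\bar T_l$ for every $i$.*

Fix a critical partition. The *side* $\Delta_i$ is the set of edges between $S_j$ and $S_l$. It is nonempty because $S_i$ is strong. Let $\Delta$ be the union of the sides, and put $X_i=x(\Delta_i)$, $Y_i=y(\Delta_i)$ and $z=X+\lambda Y$. With $\tau_{ij}$ the demand from $S_i$ to $S_j$, define

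$$\theta=\max_{(i,j,l)}\{\tau_{ij}+\tau_{il}+\tau_{lj}\}-C(\Delta),\qquad \Theta=\max\{\lceil|\bar T|/2\rceil,\lceil\theta\rceil\}.$$

(Our $\theta$ is written $\theta-C(\Delta)$ in [4].) A nonnegative integer point $(X,Y)$ is *feasible* if $z$ covers $\bar T$ and $|z|\ge\Theta$. It is *loose* if, moreover, $|z|>\theta$ and $z_i+C(\Delta_i)>0$ for all $i$.

**Lemma 5.2** *Batches on $\Delta$ extend to a solution if and only if $(X,Y)$ is feasible. If it is loose, all edges of positive capacity can be left unsaturated.*

**Proof.** Shrink the parts to a triangle with capacities $c_{jl}=z_i+C(\Delta_i)$. The three cuts force $z$ to cover $\bar T$, whence $2|z|\ge|\bar T|$. Every unit of $\tau_{ij},\tau_{il},\tau_{lj}$ uses one of the arcs $ij,il,lj$, whence $|z|\ge\theta$.

Conversely, send each demand directly as far as capacity allows, and send the excess through the third node. The load on $ij$ is

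$$\min\{\tau_{ij},c_{ij}\}+(\tau_{il}-c_{il})^++(\tau_{lj}-c_{lj})^+.$$

This is at most $c_{ij}$: trivially if neither excess is positive, by the cut at $i$ or $j$ if one is, and by $|z|\ge\theta$ if both are. Spread each load over its side in proportion to the capacities. At a loose point all the conditions used are strict, so we can route within $(1-\varepsilon)c$. ∎

**Corollary 5.3** *A valid inequality with positive coefficients on the six totals $X_i,Y_i$ defines a facet if it is tight at six affinely independent feasible points and, for each $i$, at a loose point with $z_i>0$.*

**Proof.** Orient the sides cyclically to form a ring, and place $b_1,b_2,b_3$ on edges of largest existing capacity in their sides. Given a selection that agrees with these outside $\Delta_i$, take a tight loose point with $z_i>0$ and put its batches on the selected edges. All three have positive capacity, so Lemmas 5.2 and 2.2 apply. ∎

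Usually a single loose point with all $z_i>0$ will serve; we call such a point *positive*. For affine independence it suffices to have three affinely independent points with $X=0$ and three points with linearly independent $X$, or the same with $X$ and $Y$ exchanged.

**Lemma 5.4** *Let $b$ be a positive integer vector, and let $M$ be an integer with $M\ge\max b_i$ and $2M\ge|b|$. Any integer vector with $0\le v_i\le M-b_i$ and $|v|\le M$ can be raised to a cover of $b$ of size $M$. If both conditions on $M$ are strict, there are three linearly independent covers of size $M$, one of them positive when $M\ge3$.*

**Proof.** An integer vector of size $M$ covers $b$ exactly when it obeys the stated bounds, and the upper bounds sum to $3M-|b|\ge M$. In the strict case, raise $(1,1,1)$ within the bounds to a vector $u$ of size $M+1$, and take the three vectors $u-\mathbf e_i$. ∎

**Theorem 5.5** *For a critical partition with $2\Theta>|\bar T|$ and $\bar T_3=\max\bar T_i$, put $\mu=\Theta-\bar T_3$. The following define facets of $\mathcal P$:*

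$$|X|+\lambda|Y|\ge\Theta\qquad\text{if }\mu\ge\lambda\text{ and }\Theta>\theta,\tag{11}$$

$$|X|+\lambda Y_1+\lambda Y_2+\mu Y_3\ge\Theta\qquad\text{if }\mu<\lambda\le\bar T_3.\tag{12}$$

**Proof.** We have $\Theta>|\bar T|/2>\bar T_3$, so $\mu\ge1$, and $\Theta\ge3$ in both cases. Validity follows from $|z|\ge\Theta$, or from $z_1+z_2\ge\bar T_3$ when $Y_3\ge1$ in (12). Lemma 5.4, applied to $\bar T$ and $\Theta$, gives three independent tight points $(X,0)$, one of them positive.

For (11) that point is loose. Raising $\lambda\mathbf e_i$ to a cover $z$ of size $\Theta$ gives three more points $(z-\lambda\mathbf e_i,\mathbf e_i)$.

For (12), take $z_3=\lambda$ and $z_1+z_2=\bar T_3$, so that $|z|>\Theta$. Such a vector covers $\bar T$ if $0\le z_i\le\bar T_3+\lambda-\bar T_i$ for $i=1,2$. These upper bounds are at least $\lambda$, and their sum exceeds $2\Theta-\bar T_1-\bar T_2>\bar T_3$. So we can choose $(z_1,z_2)$ to be at least $(1,1)$, at least $(\lambda,0)$, or at least $(0,\lambda)$. Take $Y=\mathbf e_3$, $\mathbf e_3+\mathbf e_1$, $\mathbf e_3+\mathbf e_2$ respectively, and $X=z-\lambda Y$. These points are tight, and the first is loose and positive. ∎

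These are Theorems 4.8 and 4.9 of [4]. In the hypothesis of the former we read $C(\Delta)$ for the printed $C(E)$. This is necessary: if $\Theta=\theta$, every tight solution fills a fixed arc of each edge of $\Delta$, and the argument of Example 3.2 applies.

From now on put $n_i=\lceil\bar T_i/\lambda\rceil$ and $r_i=r(\bar T_i,\lambda)$, and let $n,r$ denote these vectors. Criticality gives $n_i\le|n|/2$. By (3), feasible points satisfy

$$X_j+X_l\ge r_i\kappa_i,\qquad\text{where }\kappa_i=n_i-Y_j-Y_l.\tag{13}$$

When $|n|$ is odd, put $w_i=(|n|-1)/2-n_i\ge0$. Then $w_j+w_l=n_i-1$ and $|w|=(|n|-3)/2$. Hence $z$ covers $\bar T$ in each of these situations:

- $Y$ covers $n$ (for either parity of $|n|$);
- $Y=w+\mathbf e_i$ and $X_j+X_l\ge r_i$;
- $Y=w$ and $X$ covers $r$.

**Theorem 5.6** *For a critical partition, let $N=\lceil\Theta/\lambda\rceil$ and suppose $q=r(\Theta,\lambda)<\lambda$. Then*

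$$|X|\ge q\,(N-|Y|)\tag{14}$$

*defines a facet of $\mathcal P$ in each of the following cases.*

*(i) $2N\ge|n|+2$.*

*(ii) $2N=|n|+1$, $\bar T_2>1$, $q\ge r_2$, and either $q>r_2$ or $q\ge\min\{r_1,r_3\}$.*

*(iii) $2N=|n|$, $N>\max n_i$, $q\ge\max r_i$ and $q>\min r_i$.*

**Proof.** Validity follows from (3). A tight point has $|z|>\Theta$ if $|Y|=N$, and $|z|=\Theta$ if $|Y|=N-1$, so for such points only covering needs to be checked. In cases (i) and (ii), Lemma 5.4 applied to $n$ and $N$ gives three independent tight points $(0,Y)$. One of them is loose and positive if $N\ge3$.

(i) Here $N\ge3$. Take a cover $Y$ of $n$ of size $N-1$, and add the three points $(q\mathbf e_i,Y)$.

(ii) Add $(q\mathbf e_1,w+\mathbf e_2)$ and $(q\mathbf e_3,w+\mathbf e_2)$. The sixth point is $((q-1)\mathbf e_1+\mathbf e_2,\,w+\mathbf e_2)$ if $q>r_2$. Otherwise it is $(q\mathbf e_2,w+\mathbf e_i)$, where $i\ne2$ and $q\ge r_i$.

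If $N=2$ we still need loose points. Now $n=(1,1,1)$, $w=0$ and $2\le\bar T_2\le q$. If $\Theta>\theta$, use $(\mathbf e_1+(q-1)\mathbf e_3,\mathbf e_2)$.

Suppose instead that $\theta=\Theta=\lambda+q$. The three demands defining $\theta$ go forward in some ordering of the parts. Each leaves the first or second part, each enters the second or third, and each leaves the first or enters the third. So any two cuts bound their sum, and for $\{i,l\}=\{1,3\}$,

$$\lambda+q=\theta\le T(S_i)+T(S_2)+C(\Delta_l)<\lambda+q+C(\Delta_l).$$

Thus $C(\Delta_1),C(\Delta_3)>0$, and both $(0,\mathbf e_1+\mathbf e_2)$ and $(0,\mathbf e_2+\mathbf e_3)$ are loose.

(iii) Put $u_i=N-n_i\ge1$, so that $u_j+u_l=n_i$. The point $(0,u)$ is tight, loose and positive. Add the three points $(q\mathbf e_i,u-\mathbf e_i)$. Finally, fix $l$ with $r_l<q$, and add $((q-1)\mathbf e_i+\mathbf e_l,\,u-\mathbf e_i)$ for both $i\ne l$. All these points are feasible. Their differences include the five independent vectors $(q\mathbf e_i,-\mathbf e_i)$, $i=1,2,3$, and $(\mathbf e_l-\mathbf e_i,0)$, $i\ne l$. ∎

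This is Theorem 4.10 of [4], except that the last condition in (ii) is absent there. The conclusion fails whenever that condition does.

**Example 5.7** Let $2N=|n|+1$ and $q=r_2<\min\{r_1,r_3\}$. Since $q<\lambda$ and $|z|\ge\Theta$, a tight feasible point with $X\ne0$ has $|Y|=N-1$ and $|X|=q$. Then $\sum_i\kappa_i=1$, and (13) forces $\kappa_2\ge1$ and $X_2=0$. So $X_2=0$ on the whole face, which is not a facet by the argument of Example 3.2.

This case occurs on a triangle with $C=0$, $\lambda=4$, $t_{12}=t_{13}=t_{23}=1.9$ and no other demand. There $\bar T=(4,2,4)$ and $\Theta=6$, and all hypotheses of [4, Theorem 4.10(ii)] hold.

The last result consists of Theorems 4.11 and 4.12 of [4].

**Theorem 5.8** *For a critical partition with $\Theta=\lceil|\bar T|/2\rceil$, $|n|$ odd and $r_1\le r_2\le r_3$, put $N=(|n|+1)/2$, $R=\lceil|r|/2\rceil$ and $\nu=\min\{r_2,R-r_1\}$. The following define facets of $\mathcal P$:*

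$$|X|\ge\frac R2\,(N-|Y|)\qquad\text{if }2r_1\ge R,\ |r|\text{ is odd and }\Theta>\max\{2,\theta\},\tag{15}$$

$$\frac{X_1}{\nu}+\frac{X_2+X_3}{r_1}\ge N-|Y|\qquad\text{if }2r_1\le R\text{ and }\max n_i>1.\tag{16}$$

**Proof.** Here $\Theta=\lambda(N-2)+R<\lambda N$, and covering $\bar T$ implies feasibility. Lemma 5.4 gives three independent tight points $(0,Y)$, one of them loose and positive if $N\ge3$. For validity we may assume $\kappa=N-|Y|\ge1$, and we have

$$\kappa_1+\kappa_2+\kappa_3=2\kappa-1,\qquad |X|\ge R+\lambda(\kappa-2).\tag{17}$$

Consider (15). If $\kappa=1$, some $\kappa_i\ge1$, so $|X|\ge r_1\ge R/2$ by (13). If $\kappa\ge2$, use (17) and $\lambda\ge R/2$. Next, $r_3=2R-1-r_1-r_2<R$, so Lemma 5.4 applied to $r$ and $R$ gives three tight points $(X,w)$ with independent $X$. If $N=2$, then $R=\Theta\ge3$, and one of these is positive. It is loose because $\Theta>\theta$.

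Consider (16), where $N\ge3$ and $r_1\le\nu\le\lambda$. If $\kappa_1\le0$, then $\kappa_2$ or $\kappa_3$ is at least $\kappa$, so $|X|\ge r_2\kappa\ge\nu\kappa$, which suffices. If $\kappa_1\ge1$, then $X_2+X_3\ge r_1$, so the left side is at least $1+(|X|-r_1)/\nu$. This is at least $\kappa$, directly if $\kappa=1$, and by (17) and $R-r_1\ge\nu$ otherwise.

Two more tight points are $(r_1\mathbf e_2,w+\mathbf e_1)$ and $(r_1\mathbf e_3,w+\mathbf e_1)$. The sixth is $(r_2\mathbf e_1,w+\mathbf e_2)$ if $\nu=r_2$. Otherwise $\nu=R-r_1<r_2$, and we take $(X,w)$ with $X=(\nu,\,r_3-\nu,\,R-r_3)$. This vector has $X_2+X_3=r_1$, $X_1+X_2=r_3$ and $X_1+X_3\ge r_2$, so it is nonnegative and covers $r$. ∎

## 6 Extensions.

The proof of Lemma 2.2 does not depend on the number of batch sizes or on the number of parts. It can therefore be used with more batch sizes, once validity and the tight points have been established. Its main restriction is that only consecutive parts of the ring may be adjacent. This is no restriction for two or three parts, but general partitions into four or more parts would need a further argument.

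## References

[1] Y.K. Agarwal, k-Partition-based facets of the network design problem, *Networks* **47**, 123-139 (2006).

[2] A. Atamtürk, On capacitated network design cut-set polyhedra, *Math. Programming* **92**, 425-437 (2002).

[3] A. Atamtürk and O. Günlük, Multi-commodity multi-facility network design, arXiv:1707.03810 (2017).

[4] D. Bienstock and O. Günlük, Capacitated network design - polyhedral structure and computation, manuscript (May 1994, revised June 1995). Published in *INFORMS J. Computing* **8**, 243-259 (1996).

[5] O. Günlük, Ph.D. Thesis, Columbia University (1994).

[6] F. Hamid and Y.K. Agarwal, Solving the two-facility network design problem with 3-partition facets, *Networks* **66**, 11-32 (2015).

[7] T.L. Magnanti and P. Mirchandani, Shortest paths, single origin-destination network design, and associated polyhedra, *Networks* **23**, 103-121 (1993).

[8] T.L. Magnanti, P. Mirchandani and R. Vachani, The convex hull of two core capacitated network design problems, *Math. Programming* **60**, 233-250 (1993).

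[9] T.L. Magnanti, P. Mirchandani and R. Vachani, Modeling and solving the two-facility capacitated network loading problem, *Oper. Res.* **43**, 142-157 (1995).

[10] G.L. Nemhauser and L.A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York (1988).

[11] C. Raack, A.M.C.A. Koster, S. Orlowski and R. Wessäly, On cut-based inequalities for capacitated network design polyhedra, *Networks* **57**, 141-156 (2011).
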